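\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\sd}{\mathcal{S}^{d-1}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\PP}{\mathsf{Pr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Sep}{\mathcal{J}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\Ht}{\mathbf{H}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\V}{\mathbf{V}_0}
\newcommand{\I}{\mathbf{I}}
\newcommand{\e}{\mathbf{e}}
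\newcommand{\h}{\mathbf{h}}
\newcommand{\fl}{\hat f^{\ell_2}}

\title{On the Exact Order of the Generalization Error of\\ Overfitted Two-Layer Neural Tangent Kernel Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine the order of the test error of the min $\ell_2$-norm interpolator for the neural tangent kernel (NTK) model of a two-layer ReLU network without bias. The model has $p$ neurons and is trained on $n$ uniform samples from the unit sphere of $\R^d$, with noise variance $\sigma^2$. For fixed $d\ge3$, all $p\ge Cn\ln n$, and every non-constant learnable function with a square-integrable density, we show that the expected squared test error, outside an event of small probability, is of order
\[
n^{-\frac{2d}{d-1}}+\frac{n^{-\frac{1}{d-1}}}{p}+\sigma^2 .
\]
The upper and lower bounds match up to constant factors, and the condition on $p$ is within a logarithmic factor of what interpolation itself requires. In particular, overfitting is tempered throughout this range of widths. We make no Gaussian or independence assumption on the coordinates of the features.
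\end{abstract}

\section{Introduction}

Overparameterized neural networks can fit their training data exactly and still predict well. The neural tangent kernel (NTK) model \cite{jacot}, which linearizes a network at its random initialization, is a natural place to study this behavior. Three questions arise for this model. How many neurons are needed for the overfitted solution to generalize? How much is gained by adding more? How much damage is done by fitting the noise?

Ju, Lin and Shroff \cite{ju} studied these questions for a two-layer ReLU network without bias, with $p$ neurons and $n$ samples on the sphere $\sd$. Unlike earlier bounds for very wide networks \cite{arora}, their main theorem follows the descent of the error in $p$. For a class of ``learnable'' functions, it bounds the squared test error by a quantity that is at best of order
\begin{equation}\label{eq.old}
\frac1n+\frac{n^{2d-1}}{p}+n^{2d}\sigma^2,\qquad\text{provided that } p\gtrsim n^{2(d-1)}\ln n .
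\end{equation}
Their simulations indicated that the effect of noise does not grow with $n$, and they left its improvement open.

Later work has clarified parts of this picture. At infinite width and without noise, the results of Long, Peng and Wu \cite{long} give the rate $n^{-2d/(d-1)}$ up to logarithmic factors. With noise, kernel interpolation in fixed dimension is known to be inconsistent \cite{rakhlin,buchholz,haas,harmful}. Mallinar et al.\ \cite{mallinar} predicted that it is \emph{tempered}, meaning that the error stays of order $\sigma^2$. This was proved in \cite{cheng} for a surrogate model in which the eigenfunctions are replaced by independent sub-Gaussian variables. For the actual kernel in general dimension, the best upper bound that we know is due to Barzilai and Shamir \cite{barzilai}, and gives $\sigma^2n^{2/(d-1)}$ up to logarithmic factors.

Less is known at finite width. Karhadkar, Murray and Mont\'ufar \cite{karhadkar} bound the smallest eigenvalue of the Gram matrix once $p$ exceeds $n^{1+4/(d-1)}$ by logarithmic factors. Montanari and Zhong \cite{montanari} obtain the test error with a nearly minimal number of parameters, but need $d$ to grow polynomially with $n$. The scaling laws for random features in \cite{defilippis} assume a concentration property of the eigenfunctions.

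In this paper, we answer all three questions for the model of \cite{ju} in every fixed dimension $d\ge3$. Our main result (Theorem~\ref{th.main}) replaces Eq.~\eqref{eq.old} by
\begin{equation}\label{eq.new}
n^{-\frac{2d}{d-1}}+\frac{n^{-\frac1{d-1}}}{p}+\sigma^2,\qquad\text{provided that } p\gtrsim n\ln n,
\end{equation}
and Theorem~\ref{th.lower} gives a matching lower bound. For example, when $d=3$, the bound $n^{-1}+n^5/p+n^6\sigma^2$ becomes $n^{-3}+n^{-1/2}/p+\sigma^2$, and the required width drops from $n^4\ln n$ to $n\ln n$. For $d=2$ we prove the upper bound with an extra logarithmic factor, when $p\gtrsim n^2\ln n$.

These results give two insights. First, overfitting is tempered for the actual NTK features, and is so almost as soon as the model is wide enough to interpolate. Second, the price of finite width decreases with the number of samples, whereas in Eq.~\eqref{eq.old} it grows rapidly. Intuitively, the randomness of the neurons perturbs the model by about $p^{-1/2}$, but interpolation removes this perturbation at all scales larger than the spacing of the samples.

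To the best of our knowledge, the width condition, the upper and lower bounds for the second term of Eq.~\eqref{eq.new}, and the upper bound for the third term are new. The exponent of the first term is the one known at infinite width. For that term, our contribution is to remove the logarithms and to allow finite $p$.

\section{Problem Setup}\label{sec.setup}

We use the model of \cite{ju}. Let $d\ge2$ and let $\mu$ be the uniform probability measure on $\sd$. The inputs $\X=(X_1,\dots,X_n)$ and the directions $\V=(v_1,\dots,v_p)$ of the initial bottom-layer weights are independent with law $\mu$. The labels are $y_i=f(X_i)+\epsilon_i$. Unless stated otherwise, the $\epsilon_i$ are i.i.d.\ with mean zero and variance $\sigma^2$, and are independent of $(\X,\V)$.

Linearizing the network in its bottom-layer weights gives the features
\[
\phi_v(x):=\one_{\{v^Tx>0\}}\,x\in\R^d,\qquad \h_x:=[\phi_{v_1}(x)^T\ \cdots\ \phi_{v_p}(x)^T]\in\R^{1\times dp}.
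\]
Let $\Ht\in\R^{n\times dp}$ have rows $\h_{X_i}$. When $\Ht$ has full row-rank, the min $\ell_2$-norm overfitting solution predicts
\[
\fl(x):=\h_x\Ht^T(\Ht\Ht^T)^{-1}y .
\]
The infinite-width kernel is
\[
K(x,z):=\E_{v\sim\mu}\,\phi_v(x)^T\phi_v(z)=x^Tz\,\frac{\pi-\arccos(x^Tz)}{2\pi},
\]
and $\HH$ denotes its reproducing kernel Hilbert space. We write $\K:=[K(X_i,X_j)]_{i,j}$ and $\K_p:=\Ht\Ht^T/p$. We use both the angle $\theta(x,z):=\arccos(x^Tz)$ and the angle between lines, $\rho(x,z):=\arccos|x^Tz|$.

The dimension is fixed throughout. The letters $c,C$ denote positive constants that depend only on $d$ and may change from line to line. The proofs fix four further constants, also depending only on $d$, in the order $\kappa\in(0,\frac12]$, $C_0$, $C_1\ge1$, $n_0$. We always assume that
\begin{equation}\label{eq.width}
n\ge n_0,\qquad p\ge\begin{cases}C_0C_1\,n\ln n,& d\ge3,\\ C_0C_1\,n^2\ln n,& d=2.\end{cases}
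\end{equation}

For finite $p$, the matrix $\Ht$ is rank deficient with positive probability. Some event must therefore be excluded, and we specify it explicitly.

\begin{definition}\label{def.good}
Let $B:=\min\{p/(C_0\ln n),\,n^3\}$. Let $\Sep$ be the event that $\rho(X_i,X_j)\ge1/B$ for all $i\ne j$. Define
\[
\G:=\Sep\cap\{(1-\kappa)\K\preceq\K_p\preceq(1+\kappa)\K\},\qquad
\Risk(f,\sigma):=\E\Big[\one_\G\int_{\sd}(\fl-f)^2\,d\mu\Big].
\]
\end{definition}

The event $\G$ depends neither on $f$ nor on the noise. We will see that $\Ht$ has full row-rank on $\G$ and that $\PP[\G]\ge7/8$. Hence $\Risk$ is within a factor $8/7$ of the expected mean squared error given $\G$.

\section{Learnable Functions and Their Generalization Error}\label{sec.main}

The learnable functions of \cite{ju} are
\[
f_g(x):=\int_{\sd}K(x,z)g(z)\,d\mu(z),\qquad\|g\|_1<\infty,
\]
where $g$ may contain Dirac masses. They belong to $\HH$, with $\|f_g\|_\HH\le\|g\|_1\le\|g\|_2$. The main theorem of \cite{ju} assumes $\|g\|_\infty<\infty$, while we need only $\|g\|_2<\infty$. Put $\Lambda:=1$ if $d\ge3$, and $\Lambda:=\ln n$ if $d=2$.

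\begin{theorem}\label{th.main}
Assume Eq.~\eqref{eq.width}. Then
\begin{equation}\label{eq.prob}
\PP[\G^c]\le\min\Big\{\frac18,\ Cn^2\Big(\frac{\ln n}{p}\Big)^{d-1}+\frac Cn\Big\}.
\end{equation}
For every ground-truth function $f=f_g$ with $\|g\|_2<\infty$,
\begin{equation}\label{eq.main}
\Risk(f,\sigma)\le C\bigg(\underbrace{\|g\|_2^2\,n^{-\frac{2d}{d-1}}}_{\text{Term 1}}
+\underbrace{\Lambda\|f\|_\HH^2\,\frac{n^{-\frac1{d-1}}}{p}}_{\text{Term 2}}
+\underbrace{\Lambda\sigma^2}_{\text{Term 3}}\bigg).
\end{equation}
For every $f\in\HH$, and thus for every learnable function,
\begin{equation}\label{eq.rough}
\Risk(f,\sigma)\le C\big(\|f\|_\HH^2\,n^{-\frac d{d-1}}+\Lambda\sigma^2\big).
\end{equation}
\end{theorem}

For $d\ge4$, the excluded probability is $O(1/n)$. For $d=2,3$, it tends to zero as $n\to\infty$ whenever $p$ grows faster than the threshold in Eq.~\eqref{eq.width}. Eq.~\eqref{eq.rough} covers a Dirac mass $g$, for which the squared rate in \cite{ju} is at best $n^{-1/(d-1)}$.

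The theorem of \cite{ju} concerns a fixed test input and an arbitrary noise vector. Our bound has a version in that form as well.

\begin{corollary}\label{cor.point}
Assume Eq.~\eqref{eq.width} and $f=f_g$ with $\|g\|_2<\infty$. Fix $x\in\sd$ and $\zeta\in(0,1)$. With probability at least $\PP[\G]-\zeta$ over $(\X,\V)$, we have, for all $\epsilon\in\R^n$,
\[
|\fl(x)-f(x)|\le\frac{C}{\sqrt\zeta}\Big(\|g\|_2\,n^{-\frac12-\frac1{d-1}}+\sqrt\Lambda\,\|g\|_2\frac{n^{-\frac1{2(d-1)}}}{\sqrt p}+\sqrt\Lambda\,\|\epsilon\|_2\Big).
\]
\end{corollary}

\begin{remark}
At a fixed confidence level, the corresponding terms in \cite{ju} are at best $n^{-1/2}$, $n^{d-1/2}/\sqrt p$ and $n^{d-1/2}\|\epsilon\|_2$, so all three are improved. On the other hand, the constants in \cite{ju} are explicit in $d$, and ours are not. We make no claim when $d$ grows with $n$.
\end{remark}

For $d\ge3$, Theorem~\ref{th.main} has the following consequences.

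\textbf{(i) Onset of generalization:} Fitting arbitrary labels requires $p\ge n/d$. A logarithmic factor above this threshold, the noiseless error is already $O(n^{-d/(d-1)})$.

\textbf{(ii) Length of the descent:} The noiseless bound decreases as $1/p$ until $p$ is of order $n^{2+1/(d-1)}$, where Term~2 meets Term~1. Further neurons change it by at most a constant factor.

\textbf{(iii) The cost of fitting noise:} Term~3 depends on neither $n$ nor $p$. When $d=2$ it grows at most logarithmically in $n$, which is consistent with the simulations in \cite{ju}.

The next theorem shows that these statements describe the error itself. It applies to each individual ground-truth function.

\begin{theorem}\label{th.lower}
Let $d\ge3$, and let $f=f_g$ be non-constant with $\|g\|_2<\infty$. There are $c_f>0$ and $n_f$, depending only on $f$ and $d$, such that for all $n\ge n_f$ and all $p$ satisfying Eq.~\eqref{eq.width},
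\[
\Risk(f,\sigma)\ge c_f\Big(n^{-\frac{2d}{d-1}}+\frac{n^{-\frac1{d-1}}}{p}\Big)+c\,\sigma^2 .
\]
\end{theorem}

The proof is in Appendix~\ref{app.lower}.

\section{Why Are $n\ln n$ Neurons Enough?}\label{sec.width}

Let
\[
k:=d-1,\qquad \tau:=n^{-1/k},
\]
so that $\tau$ is the typical spacing of the inputs. Our proofs add points to the training set. We therefore consider an i.i.d.\ sample $\Z=(z_i)$ of any size $N\in[n,3n]$, and define $\Ht,\K,\K_p,\Sep,\G$ for $\Z$ as we did for $\X$, keeping the same $B$ and $\tau$. We write $\G(\Z)$ and $\Sep(\Z)$ when the sample needs to be named. Define
\[
r_i:=\min\Big\{\tau,\ \min_{j\ne i}\rho(z_i,z_j)\Big\},\qquad \D:=\mathsf{diag}(r_i).
\]
Let $\Phi_v\in\R^{N\times d}$ have rows $\phi_v(z_i)^T$. Then $\K_p=\frac1p\sum_j\Phi_{v_j}\Phi_{v_j}^T$ and $\K=\E_v\Phi_v\Phi_v^T$.

A common way to control $\K_p$ is to compare $\|\Phi_v\|_2^2$, which is of order $n$, with the smallest eigenvalue of $\K$. This is wasteful, since $\Phi_v$ is large mainly in directions where $\K$ is large too. The relevant quantity is the leverage score $\|\Phi_v^T\K^{-1}\Phi_v\|_2$, as in the analysis of regularized random features \cite{bachquad,avron}. We bound it with no regularization.

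\begin{proposition}\label{prop.local}
For any sample with all $r_i>0$, we have $\K\succeq c\D$. Moreover, for every $v\in\sd$,
\[
\|\Phi_v^T\K^{-1}\Phi_v\|_2\le C\big(n+W(v)\big),\qquad\text{where } W(v):=\sum_{i:\,|v^Tz_i|\le\tau}\frac1{r_i}.
\]
\end{proposition}

To prove this (Appendix~\ref{app.local}), we smooth the jump of $\phi_v$ over a slab of width $\tau$, at a cost of order $n$ in squared $\HH$-norm. We then correct the value at each input inside the slab by a bump of radius about $r_i$, at a cost of order $1/r_i$. Bumps at the nearest-neighbor scale were used in \cite{rakhlin,buchholz} to prove inconsistency.

For random inputs, no slab contains many close pairs. The matrix Chernoff bound then gives the following result (Appendix~\ref{app.spectral}).

\begin{proposition}\label{prop.spectral}
For $n\le N\le3n$, we have $\PP[\Sep^c]\le Cn^2B^{-k}\le\frac1{16}$ and $\PP[\Sep\setminus\G]\le n^{-20}$.
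\end{proposition}

\begin{remark}
On $\G$, the smallest eigenvalue of $\K_p$ is at least $c\min_ir_i$, which is typically of order $n^{-2/(d-1)}$. This matches the order of the upper bound in \cite{karhadkar}, where the lower bound is about $n^{-4/(d-1)}$. At infinite width, a dimension-free bound that is linear in the separation up to a factor $\sqrt{\ln n}$ is discussed in \cite[Remark 4.7]{becchetti}. Our argument needs the full diagonal matrix $\D$, because most $r_i$ are much larger than their minimum.
\end{remark}

\section{Proof Sketch of Theorem~\ref{th.main}}\label{sec.sketch}

Label the $N$ points of $\Z$ according to the data model, and let $\alpha:=\K_p^{-1}y$ be the coefficients of the interpolator. By a classical identity \cite{dubrule}, the error made at $z_i$ when this point is left out is $\alpha_i/(\K_p^{-1})_{ii}$. We expect this to be about $r_i\alpha_i$, so we study
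\[
Q_N:=\E\Big[\one_{\G(\Z)}\frac1N\sum_ir_i^2\alpha_i^2\Big].
\]

\begin{proposition}\label{prop.coeff}
Let $n\le N\le3n$. If $f=f_g$ with $\|g\|_2<\infty$, then
\[
Q_N\le C\big(\|g\|_2^2\tau^{2d}+\|f\|_\HH^2\tau/p+\Lambda\sigma^2\big).
\]
For any $f\in\HH$, we have $Q_N\le C(\|f\|_\HH^2\tau^d+\Lambda\sigma^2)$.
\end{proposition}

The proof (Appendix~\ref{app.coeff}) borrows the \emph{pseudo ground-truth} of \cite{ju}, obtained from $f_g$ by replacing $K$ with its finite-width version. This function, its difference from $f$, and the noise produce the three terms. The last two are measured in the norm given by $\K^{-1}$, so the smallest eigenvalue never enters.

It remains to pass from $Q_N$ to the test error.

\begin{proposition}\label{prop.transfer}
For any $f\in\HH$,
\[
\Risk(f,\sigma)\le C\Big(\max_{n<N\le3n}Q_N+\frac{\|f\|_\HH^2}{nB}+\sigma^2\Big).
\]
\end{proposition}

The main obstacle is a test input lying in an unusually large hole of the sample. A worst-case bound on the size of the hole would lose logarithmic factors. Instead, we fill the hole with $m$ additional points and express the error through their coefficients. The filled configuration is more likely than the original one by a factor of at least $e^m$, which outweighs all polynomial losses. Appendix~\ref{app.transfer} gives the details, and Appendix~\ref{app.main} assembles the theorem.

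\section{Conclusions}

For fixed $d\ge3$, we found the order of the test error of the overfitted two-layer NTK model as a joint function of the sample size, the width and the noise level. The result holds from a logarithmic factor above the interpolation threshold to arbitrarily large width.

Several questions remain. The range $n/d\le p\lesssim n\ln n$, where the peak of the double-descent curve should lie, is not covered. For $d=2$, we do not claim that the width condition or the factor $\ln n$ is optimal. It would also be useful to track the dependence on $d$ and to treat non-uniform inputs.

\appendix

\section{Extra Notations}

Eq.~\eqref{eq.width} and the definitions of $B$ and $\tau$ give
\begin{equation}\label{eq.scales}
1/\tau\le n\le B\le n^3,\qquad B^k\ge C_1n^2,\qquad \tau/n=\tau^d,\qquad \tau^{2d}\ge n^{-4}.
\end{equation}
We take $n_0$ large without further comment. A cap of angular radius $t\le\pi$ has measure between $ct^k$ and $Ct^k$. A slab $\{x:|v^Tx|\le t\}$ has measure at most $Ct$. Thus $\PP[r_i\le t]\le Cnt^k$ for $t<\tau$, and integration gives
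\begin{equation}\label{eq.moments}
\E\frac{\one_{\{r_i\ge1/B\}}}{r_i}\le\frac{C\Lambda}\tau,\qquad\qquad
\E\frac{\one_{\{r_i<\eta\tau\}}}{r_i}\le\frac{C\eta}\tau\quad(d\ge3,\ 0<\eta<1).
\end{equation}
For fixed $x$, we have $\PP[\min_{i\le j}\theta(x,z_i)>t]\le e^{-cjt^k}$, so
\begin{equation}\label{eq.nn}
\E\min_{1\le i\le j}\theta(x,z_i)\le Cj^{-1/k}.
\end{equation}
Define $\Delta_p(x,z):=\|\h_x-\h_z\|_2^2/p\le4$. A random hyperplane separates $x$ and $z$ with probability $\theta/\pi$, where $\theta=\theta(x,z)$. Therefore
\begin{equation}\label{eq.increment}
\E_{\V}\Delta_p(x,z)=\E_v\|\phi_v(x)-\phi_v(z)\|_2^2=\|K(\cdot,x)-K(\cdot,z)\|_\HH^2\le\frac{\theta^2}2+\frac\theta\pi\le2\theta .
\end{equation}
Finally, $\e_i$ is the $i$-th standard basis vector, $\F:=(f(z_i))_i$, $\|a\|_\D^2:=\sum_ir_ia_i^2$, and $\Pi$ is the orthogonal projection in $\HH$ onto the span of the $K(\cdot,z_i)$. When $\K$ is invertible, we have the standard formula
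\begin{equation}\label{eq.minnorm}
a^T\K^{-1}a=\min\{\|w\|_\HH^2:\ w(z_i)=a_i\text{ for all }i\}.
\end{equation}
In particular, $\F^T\K^{-1}\F=\|\Pi f\|_\HH^2\le\|f\|_\HH^2$.

\section{Some Supporting Results}

\subsection{The norm of $\HH$}

Let $\lambda_\ell$ be the eigenvalue of $K$ on spherical harmonics of degree $\ell$. By Mercer's theorem, $\|w\|_\HH^2=\sum_\ell\|w_\ell\|_2^2/\lambda_\ell$, where $w_\ell$ is the component of degree $\ell$ and must vanish if $\lambda_\ell=0$.

We use the known eigenvalues $\nu_\ell$ of the kernel $\one_{\{v^Tx>0\}}$; see \cite{rubin} or \cite[Appendix D]{bach}. They satisfy $\nu_0=\frac12$, $\nu_\ell=0$ for even $\ell\ge2$, and $c\ell^{-d/2}\le|\nu_\ell|\le C\ell^{-d/2}$ for odd $\ell$. The kernel $(\pi-\theta)/(2\pi)$ has eigenvalues $\nu_\ell^2$. The Funk--Hecke formula and the three-term recurrence for Gegenbauer polynomials then give $\lambda_0=\nu_1^2$ and
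\[
(2\ell+d-2)\lambda_\ell=(\ell+d-2)\nu_{\ell+1}^2+\ell\,\nu_{\ell-1}^2\qquad(\ell\ge1).
\]
Hence $\lambda_1=1/(4d)$, $\lambda_\ell=0$ for odd $\ell\ge3$, and
\begin{equation}\label{eq.eigen}
c(1+\ell)^{-d}\le\lambda_\ell\le C(1+\ell)^{-d}\qquad\text{for even }\ell .
\end{equation}

Let $\mathcal L$ be the $d$-th power of the identity minus the spherical Laplacian. It is a differential operator of order $2d$.

\begin{lemma}\label{le.dyadic}
Let $w$ be smooth and even. Suppose that for each $t\in\{1,\frac12,\frac14,\dots\}$ we have $w=w_t'+w_t''$ with $w_t''$ smooth. Then
\[
\|w\|_\HH^2\le C\sum_t\big(t^{-d}\|w_t'\|_2^2+t^{3d}\|\mathcal Lw_t''\|_2^2\big).
\]
\end{lemma}
\begin{proof}
On the degrees with $1/t\le1+\ell<2/t$, the eigenvalues of $\mathcal L$ are at least $ct^{-2d}$. The projection of $w$ on these degrees therefore has squared $L^2$-norm at most $2\|w_t'\|_2^2+Ct^{4d}\|\mathcal Lw_t''\|_2^2$. Apply Eq.~\eqref{eq.eigen} and sum over $t$.
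\end{proof}

\subsection{Projection onto random inputs}

For $f=f_g$, define $b(v):=\int\phi_v(z)g(z)\,d\mu(z)$. Fubini's theorem and the reproducing property give
\begin{equation}\label{eq.b}
f(x)=\E_v\,\phi_v(x)^Tb(v),\qquad \langle f,w\rangle_\HH=\int gw\,d\mu,\qquad \|f\|_\HH^2=\E_v\|b(v)\|_2^2,\qquad\|b(v)\|_2\le\|g\|_1 .
\end{equation}
The next lemma is a quadrature estimate. Rates without logarithms for random points in Sobolev spaces are known \cite{krieg}. Our short proof adapts the recursion used for greedy and randomly pivoted algorithms \cite{devore,santin,epperly}.

\begin{lemma}\label{le.quad}
If $f=f_g$ and $N\ge n$, then $\E\|f-\Pi f\|_\HH^2\le C\|g\|_2^2\tau^d$.
\end{lemma}
\begin{proof}
Let $\Pi_j$ be the projection associated with the first $j$ points. Put $R_j:=f-\Pi_jf$, $a_j:=\E\|R_j\|_\HH^2$, and $P_j(x):=\|K(\cdot,x)-\Pi_jK(\cdot,x)\|_\HH$. The function $R_j$ vanishes wherever $P_j$ does, and we read $0/0$ as $0$. One Gram--Schmidt step gives
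\[
a_j-a_{j+1}=\E\int R_j^2/P_j^2\,d\mu .
\]
By Eq.~\eqref{eq.b}, $a_j=\E\int gR_j\,d\mu$. The Cauchy--Schwarz inequality and Eqs.~\eqref{eq.nn} and \eqref{eq.increment} yield
\[
a_j^2\le(a_j-a_{j+1})\,\E\int g^2P_j^2\,d\mu\le C\|g\|_2^2\,j^{-1/k}(a_j-a_{j+1}).
\]
We may assume $a_N>0$. Then $1/a_{j+1}-1/a_j\ge(a_j-a_{j+1})/a_j^2\ge cj^{1/k}/\|g\|_2^2$. Summing over $1\le j<N$ gives $1/a_N\ge cN^{d/k}/\|g\|_2^2$.
\end{proof}

\section{Proof of Proposition~\ref{prop.local} (the leverage score)}\label{app.local}

\textbf{Step 1: bumps.} Fix a smooth radial $\psi:\R^d\to[0,1]$ with $\psi(0)=1$, supported in the ball of radius $\frac14$. On $\sd$, let
\[
\psi_i(x):=\psi\big((x-z_i)/r_i\big)+\psi\big((x+z_i)/r_i\big).
\]
This function is even and supported in $\{\rho(x,z_i)<r_i/2\}$. The supports are disjoint and have measure at most $Cr_i^k$. Also $\psi_i(z_j)=\one_{\{i=j\}}$ and $|\mathcal L\psi_i|\le Cr_i^{-2d}$. Apply Lemma~\ref{le.dyadic} to $\sum_ia_i\psi_i$, placing the terms with $r_i\le t$ in $w_t'$ and the others in $w_t''$. We obtain
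\begin{equation}\label{eq.bumps}
\Big\|\sum_ia_i\psi_i\Big\|_\HH^2\le C\sum_ia_i^2r_i^k\Big(\sum_{t\ge r_i}t^{-d}+r_i^{-4d}\sum_{t<r_i}t^{3d}\Big)\le C\sum_i\frac{a_i^2}{r_i}.
\end{equation}
Every vector can thus be interpolated in $\HH$, so $\K$ is invertible. Eq.~\eqref{eq.minnorm} gives $\K^{-1}\preceq C\D^{-1}$, that is, $\K\succeq c\D$.

\textbf{Step 2: a smoothed neuron.} Fix a unit vector $a\in\R^d$ and a smooth odd $\chi:\R\to[-1,1]$ that equals $1$ on $[1,\infty)$. The function $U_t(x):=\chi(v^Tx/t)\,a^Tx$ is even. For $t\le1$, we have $|\mathcal LU_t|\le Ct^{-2d}$ in the slab $|v^Tx|\le t$, and $|\mathcal LU_t|\le C$ outside it. Hence $\|\mathcal LU_t\|_2^2\le Ct^{1-4d}$. For $t\ge\tau$ we also have $\|U_\tau-U_t\|_2^2\le Ct$. Lemma~\ref{le.dyadic} with $w_t''=U_{\max\{t,\tau\}}$ gives
\[
\|U_\tau\|_\HH^2\le C\sum_{t\ge\tau}t^{1-d}+C\tau^{1-4d}\sum_{t<\tau}t^{3d}\le C\tau^{1-d}=Cn .
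\]
The function $\frac12a^Tx+\frac12U_\tau(x)$ equals $a^T\phi_v(x)$ when $|v^Tx|>\tau$, and differs from it by at most $1$ elsewhere. Correct its values at the inputs in this slab with the bumps of Step~1. By Eqs.~\eqref{eq.minnorm} and \eqref{eq.bumps}, $a^T\Phi_v^T\K^{-1}\Phi_va\le C(n+W(v))$. \qed

\section{Proof of Proposition~\ref{prop.spectral} (the probability of $\G$)}\label{app.spectral}

A union bound over pairs gives $\PP[\Sep^c]\le Cn^2B^{-k}\le C/C_1$. We choose $C_1$ to make this at most $\frac1{16}$.

\textbf{Step 1: one slab.} Fix $v$, and let $T:=\{|v^Tx|\le2\tau\}$ and $T':=\{|v^Tx|\le3\tau\}$. By the binomial Chernoff bound, $T'$ contains at most $M:=C(n\tau+\ln n)$ inputs, except with probability $n^{-22}$.

Define $r_i^-$ and $r_i^+$ like $r_i$, using only the indices $j<i$ and $j>i$, respectively. Then $1/r_i\le1/r_i^-+1/r_i^+$. Let $Y_i:=1/(Br_i^-)$ if $z_i\in T$, $r_i^-\ge1/B$, and at most $M$ earlier inputs lie in $T'$. Otherwise let $Y_i:=0$. Thus $0\le Y_i\le1$.

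Let $\E_i$ denote expectation given the inputs before $z_i$, and suppose that at most $M$ of them lie in $T'$. If $z_i\in T$ and $r_i^-\le t<\tau$, then $z_i$ is within $\rho$-distance $t$ of one of these. This has conditional probability at most $CMt^k$. Since $\mu(T)\le C\tau$, for $q\in\{1,\frac32\}$ we obtain
\[
\E_iY_i^q\le CB^{-q}\Big(\tau^{1-q}+M\int_{1/B}^\tau t^{k-q-1}\,dt\Big).
\]
If $k\ge2$, then $n\tau\ge\sqrt n$ and $M\le Cn\tau$, so $N\,\E_iY_i^q\le C(n\tau)^{1-q}$. If $k=1$, then $M\le C\ln n$ and $B\ge n^2$, so $N\,\E_iY_i\le C(\ln n)^2/n$. In both cases,
\[
N\,\E_iY_i\le C,\qquad N\,\E_iY_i^2\le Cn^{-1/4}.
\]
Take $\vartheta:=\frac14\ln n$, and use $e^{\vartheta y}\le1+\vartheta y+e^\vartheta y^2$ for $y\in[0,1]$. Successive conditioning gives $\E\exp(\vartheta\sum_iY_i)\le e^{C\vartheta+C}$. By Markov's inequality, $\sum_iY_i$ is at most a constant, except with probability $n^{-22}$. The same argument in reverse order handles $r_i^+$. Therefore
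\[
\PP\Big[\Sep\cap\Big\{\sum_{i:\,z_i\in T}1/r_i>CB\Big\}\Big]\le3n^{-22}.
\]

\textbf{Step 2: all slabs.} Take a $\tau$-net of $\sd$ with at most $Cn$ points. Every slab $\{|v^Tx|\le\tau\}$ lies in the slab $T$ of some net point. Hence $\sup_vW(v)\le CB$ on $\Sep$, outside an event of probability at most $\frac12n^{-20}$.

\textbf{Step 3: the neurons.} Fix a sample in $\Sep$ with $\sup_vW(v)\le CB$. The matrices $A_j:=\K^{-1/2}\Phi_{v_j}\Phi_{v_j}^T\K^{-1/2}$ are i.i.d., positive semidefinite, and have mean $\I$. By Proposition~\ref{prop.local}, their norms are at most $L:=CB$. For such matrices, the matrix Chernoff bound \cite[Theorem 1.1]{tropp} gives
\[
\PP_{\V}\Big[\Big\|\frac1p\sum_jA_j-\I\Big\|_2>\kappa\Big]\le2N\exp\Big(-\frac{\kappa^2p}{3L}\Big).
\]
Since $p/B\ge C_0\ln n$, this is at most $\frac12n^{-20}$ once $C_0$ is large in terms of $d$ and $\kappa$. \qed

\section{Proof of Proposition~\ref{prop.coeff} (the size of the coefficients)}\label{app.coeff}

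Since $r_i\le\tau$, we have $Q_N\le\tau^d\,\E[\one_\G\|\alpha\|_\D^2]$. On $\G$, Proposition~\ref{prop.local} gives, for every vector $a$,
\begin{equation}\label{eq.basic}
\|\K_p^{-1}a\|_\D^2\le Ca^T\K_p^{-1}a\le Ca^T\K^{-1}a\le C\sum_ia_i^2/r_i .
\end{equation}

\textbf{Step 1: the noise.} Eqs.~\eqref{eq.basic} and \eqref{eq.moments} give $\E[\one_\G\|\K_p^{-1}\epsilon\|_\D^2]\le C\Lambda\sigma^2\tau^{-d}$. Also $\|\K_p^{-1}\F\|_\D^2\le C\|f\|_\HH^2$ on $\G$. These two bounds prove the second claim.

For the first claim, write $\F=\F_p-\xi$, where
\[
\F_p:=\frac1p\sum_j\Phi_{v_j}b(v_j),\qquad \xi:=\F_p-\F .
\]

\textbf{Step 2: the difference $\xi$.} Given $\Z$, Eq.~\eqref{eq.b} shows that $\xi$ is an average of $p$ i.i.d.\ centered vectors. Thus
\[
\E_{\V}\,\xi^T\K^{-1}\xi\le\frac1p\,\E_v\big[\|b(v)\|_2^2\,\mathsf{tr}(\Phi_v^T\K^{-1}\Phi_v)\big].
\]
By rotation invariance, the expectation of this trace over $\Z$ does not depend on $v$. Its average over $v$ is $\mathsf{tr}(\K^{-1}\K)=N$. Hence
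\begin{equation}\label{eq.xi}
\E\,\xi^T\K^{-1}\xi\le N\|f\|_\HH^2/p .
\end{equation}

\textbf{Step 3: the infinite-width coefficients.} Let $\beta:=\K^{-1}\F$, so that $\Pi f=\sum_i\beta_iK(\cdot,z_i)$. Put $w:=\sum_ir_i\beta_i\psi_i$. Eq.~\eqref{eq.bumps} gives $\|w\|_\HH\le C\|\beta\|_\D$. Disjointness of the supports gives $\|w\|_2^2\le C\sum_ir_i^{k+2}\beta_i^2\le C\tau^d\|\beta\|_\D^2$. Now
\[
\|\beta\|_\D^2=\langle\Pi f,w\rangle_\HH=\int gw\,d\mu-\langle f-\Pi f,w\rangle_\HH
\le C\big(\tau^{d/2}\|g\|_2+\|f-\Pi f\|_\HH\big)\|\beta\|_\D .
\]
By Lemma~\ref{le.quad}, $\E\|\beta\|_\D^2\le C\|g\|_2^2\tau^d$.

\textbf{Step 4: the pseudo ground-truth.} Let $\tilde b(v):=b(v)-\Phi_v^T\beta$, and stack $\tilde b(v_1),\dots,\tilde b(v_p)$ into $\mathbf b\in\R^{dp}$. Then $\F_p-\K_p\beta=\Ht\mathbf b/p$. On $\G$, Eq.~\eqref{eq.basic} gives
\[
\|\K_p^{-1}\F_p-\beta\|_\D^2\le\frac Cp\,\mathbf b^T\Ht^T(\Ht\Ht^T)^{-1}\Ht\mathbf b\le\frac Cp\sum_j\|\tilde b(v_j)\|_2^2 .
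\]
By Eq.~\eqref{eq.b}, $\E_v\|\tilde b(v)\|_2^2=\|f\|_\HH^2-2\beta^T\F+\beta^T\K\beta=\|f-\Pi f\|_\HH^2$. Lemma~\ref{le.quad} and Step~3 then give
\begin{equation}\label{eq.pseudo}
\E\big[\one_\G\|\K_p^{-1}\F_p\|_\D^2\big]\le C\|g\|_2^2\tau^d .
\end{equation}
Since $\alpha=\K_p^{-1}(\F_p-\xi+\epsilon)$, we conclude that
\begin{equation}\label{eq.alpha}
\E\big[\one_\G\|\alpha\|_\D^2\big]\le C\big(\|g\|_2^2\tau^d+\|f\|_\HH^2\,n/p+\Lambda\sigma^2\tau^{-d}\big).
\end{equation}
Multiplying by $\tau^d=\tau/n$ proves the first claim. \qed

\section{Proof of Proposition~\ref{prop.transfer} (from coefficients to test error)}\label{app.transfer}

We begin with two deterministic lemmas. Write $\fl(x)=u(x)^Ty$, where $u(x):=(\Ht\Ht^T)^{-1}\Ht\h_x^T$. The error at $x$, averaged over the noise, is
\begin{equation}\label{eq.err}
\mathcal E(x):=\big(u(x)^T\F-f(x)\big)^2+\sigma^2\|u(x)\|_2^2 .
\end{equation}

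\begin{lemma}\label{le.crude}
On $\G(\X)$, for all $x\in\sd$ and all $j$, we have $(u_j(x)-1)^2\le C\Delta_p(x,X_j)/r_j$ and
\[
\mathcal E(x)\le C\|f\|_\HH^2\big(\Delta_p(x,X_j)+\theta(x,X_j)\big)+C\sigma^2\big(1+B\Delta_p(x,X_j)\big).
\]
\end{lemma}
\begin{proof}
For $a\in\R^n$, we have $(u(x)-\e_j)^Ta=(\h_x-\h_{X_j})\Ht^T(\Ht\Ht^T)^{-1}a$. By the Cauchy--Schwarz inequality, its square is at most $2\Delta_p(x,X_j)\,a^T\K^{-1}a$. The choice $a=\e_j$ gives the first claim. Since $\K^{-1}\preceq CB\I$, we also get $\|u(x)-\e_j\|_2^2\le CB\Delta_p(x,X_j)$. Finally, take $a=\F$ and use $(f(x)-f(X_j))^2\le2\|f\|_\HH^2\theta(x,X_j)$, which follows from Eq.~\eqref{eq.increment}.
\end{proof}

\begin{lemma}\label{le.leave}
Index $\Z$ by $0,\dots,N-1$ and assume $\G(\Z)$. Let $I$ be a set of indices containing $0$, and let $\hat f_I$ be the model trained on the points outside $I$. Suppose that each $z_i$, $i\in I$, is within angle $t$ of a point outside $I$. Then
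\[
|y_0-\hat f_I(z_0)|\le4t\sum_{i\in I}|\alpha_i| .
\]
If $I=\{0\}$, we also have $|y_0-\hat f_I(z_0)|\ge cr_0|\alpha_0|$.
\end{lemma}
\begin{proof}
Let $\varphi_i:=\h_{z_i}^T/\sqrt p$, and let $P$ project onto the span of the $\varphi_j$ with $j\notin I$. The vector $w:=\sum_i\alpha_i\varphi_i$ satisfies $\varphi_i^Tw=y_i$ for all $i$. Hence $Pw$ is the min-norm solution for the points outside $I$, and
\[
y_0-\hat f_I(z_0)=\varphi_0^T(\I-P)w=\sum_{i\in I}\alpha_i\,\varphi_0^T(\I-P)\varphi_i .
\]
For $j\notin I$, the inequality $\K_p\preceq2\K$ and Eq.~\eqref{eq.increment} give $\|(\I-P)\varphi_i\|_2^2\le\|\varphi_i-\varphi_j\|_2^2\le4\theta(z_i,z_j)$. This proves the upper bound. If $I=\{0\}$, then $\|(\I-P)\varphi_0\|_2^2=\min\{a^T\K_pa:a_0=1\}\ge cr_0$ by Proposition~\ref{prop.local}.
\end{proof}

We now prove the proposition. By Lemma~\ref{le.crude}, $\mathcal E(x)\le Cn^3(\|f\|_\HH^2+\sigma^2)$ on $\G(\X)$. A part of $\G(\X)$ with probability $O(n^{-10})$ therefore contributes at most $C(\|f\|_\HH^2/(nB)+\sigma^2)$. We call such contributions \emph{negligible}.

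\textbf{Step 1: antipodal points.} Let $s(x):=\min_j\theta(x,X_j)$ and $\rho(x):=\min\{s(x),s(-x)\}$. Define
\[
\Omega:=\{x:s(x)\le2s(-x)\},\qquad \Omega_0:=\{x:\ s(x),s(-x)\in(\tau,2\tau]\}.
\]
Then $\Omega_0=-\Omega_0\subseteq\Omega$ and $\Omega\cup(-\Omega)=\sd$, and $s(x)\le2\rho(x)$ on $\Omega$.

A fixed $x$ belongs to $\Omega_0$ if each of the two annuli $\{\tau<\theta(\cdot,\pm x)\le2\tau\}$ contains exactly one input and no other input is within $2\tau$ of $\pm x$. This has probability at least $n(n-1)(c/n)^2(1-C/n)^{n-2}$, so $\E\mu(\Omega_0)\ge c$. Moving one input changes $\mu(\Omega_0)$ by at most $C/n$. By McDiarmid's inequality, $\mu(\Omega_0)\ge c$ except with probability $e^{-cn}$, which is negligible. When $\mu(\Omega_0)\ge c$, the bound on the measure of a slab gives $\int_{\Omega_0}(a^Tx)^2d\mu\ge c\|a\|_2^2$ for all $a\in\R^d$.

Let $R:=\fl-f$. The odd part of $f$ is linear, and $\phi_v(x)-\phi_v(-x)=x$ whenever $v^Tx\ne0$. Hence $R(x)-R(-x)=a^Tx$ almost everywhere, for some $a$. Integrating the square over $\Omega_0$ gives $\|a\|_2^2\le C\int_\Omega R^2d\mu$. Also $\int_{-\Omega}R^2d\mu\le2\int_\Omega R^2d\mu+2\|a\|_2^2$. Thus
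\[
\int_{\sd}R^2\,d\mu\le C\int_\Omega R^2\,d\mu .
\]
It now suffices to bound $\E[\one_{\G(\X)}\one_{\{z_0\in\Omega\}}\mathcal E(z_0)]$ for an independent $z_0\sim\mu$. We split according to $\rho(z_0)$. Giving $z_0$ an independent noisy label $y_0$, we have $\mathcal E(z_0)\le\E_\epsilon(y_0-\fl(z_0))^2$.

\textbf{Step 2: $\rho(z_0)<1/B$.} This event does not involve $\V$, and has probability at most $CnB^{-k}\le C/n$. On it, $s(z_0)\le2/B$ if $z_0\in\Omega$. Apply Lemma~\ref{le.crude} with the nearest input, and average over $\V$ using Eq.~\eqref{eq.increment}. The contribution is at most $\frac Cn(\|f\|_\HH^2/B+\sigma^2)$.

\textbf{Step 3: $1/B\le\rho(z_0)\le\tau$.} Let $\Z:=(z_0,\X)$. On $\G(\X)$, the event $\Sep(\Z)$ holds and $r_0=\rho(z_0)$. The failure of $\G(\Z)$ is negligible by Proposition~\ref{prop.spectral}. On $\G(\Z)$, Lemma~\ref{le.leave} gives $|y_0-\fl(z_0)|\le8r_0|\alpha_0|$. By exchangeability, the contribution is at most $64Q_{n+1}$.

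\textbf{Step 4: $\rho(z_0)>\tau$.} Fix $t=2^q\tau<\pi/2$ with an integer $q\ge0$, and let
\[
\mathcal F_t:=\G(\X)\cap\{z_0\in\Omega,\ t<\rho(z_0)\le2t\}.
\]
Set $m:=\lfloor\gamma2^{qk}\rfloor$. We choose $\gamma=\gamma(d)>0$ so small that $m\le n$, that $m\ge1$ implies $t\ge2\tau$, and that
\begin{equation}\label{eq.room}
\mu(\text{cap of radius }t/2)-2m\,\mu(\text{cap of radius }\tau)\ge em/n .
\end{equation}
This is possible because the first cap has measure at least $c2^{qk}/n$ and the second at most $C/n$.

Draw an i.i.d.\ labeled sample $\Z=(z_0,\dots,z_{n+m})$, of size $N=n+m+1$. For each set $I$ of $m+1$ indices containing $0$, define $\mathcal F_t^I$ and $\mathcal E^I$ as $\mathcal F_t$ and $\mathcal E(z_0)$, using the $n$ points outside $I$ for training. Let $\mathcal A^I$ be the event that the points of $I$ lie within angle $t/2$ of $z_0$ and have pairwise $\rho$-distances at least $\tau$.

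Condition on $z_0$, $\V$ and the points outside $I$, and place the other $m$ points one at a time. Eq.~\eqref{eq.room} shows that $\mathcal A^I$ has conditional probability at least $(em/n)^m$. There are $\binom{n+m}m\ge(n/m)^m$ choices of $I$. (Both factors are read as $1$ when $m=0$.) Therefore
\begin{equation}\label{eq.fill}
e^m\,\E\big[\one_{\mathcal F_t}\mathcal E(z_0)\big]\le\sum_I\E\big[\one_{\mathcal F_t^I\cap\mathcal A^I}\,\mathcal E^I\big].
\end{equation}

For any index $l$, put $I_l:=\{i:\theta(z_i,z_l)\le t/2\}$. Call $l$ a \emph{center} if $|I_l|=m+1$ and no point is at an angle in $(t/2,t]$ from $z_l$. On $\mathcal F_t^I\cap\mathcal A^I$, the following hold.
\begin{itemize}
\item The index $0$ is a center and $I=I_0$. In particular, the events in Eq.~\eqref{eq.fill} are disjoint.
\item We have $r_i=\tau$ for all $i\in I$. Indeed, $\rho(z_0)>\tau$, and any added point has $\rho$-distance more than $t/2\ge\tau$ from the training points. Hence $\Sep(\Z)$ holds.
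\item Every point of $I$ is within angle $5t$ of a training point, since $s(z_0)\le4t$.
\end{itemize}
By disjointness and Proposition~\ref{prop.spectral}, the part of the sum in Eq.~\eqref{eq.fill} outside $\G(\Z)$ is negligible, even after summing over the $O(\ln n)$ values of $t$. By Lemma~\ref{le.leave} and the Cauchy--Schwarz inequality, the remaining part is at most
\[
C4^q(m+1)\,\E\Big[\one_{\G(\Z)}\one_{\{0\text{ is a center}\}}\sum_{i\in I_0}r_i^2\alpha_i^2\Big].
\]
By exchangeability, we may replace $0$ by $l$ and average over $l$. If $l,l'$ are centers and $I_l$ meets $I_{l'}$, then $\theta(z_l,z_{l'})\le t$, which forces $l'\in I_l$. Each index $i$ thus belongs to $I_l$ for at most $m+1$ centers $l$. The last expectation is therefore at most $(m+1)Q_N$.

Apart from negligible terms, the total contribution of this step is at most
\[
C\max_{n<N\le3n}Q_N\ \sum_{q\ge0}4^q(m+1)^2e^{-m},\qquad m=\lfloor\gamma2^{qk}\rfloor .
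\]
The series converges to a constant depending only on $d$, which completes the proof. \qed

\section{Proofs of Theorem~\ref{th.main} and Corollary~\ref{cor.point}}\label{app.main}

\begin{proof}[Proof of Theorem~\ref{th.main}]
Eq.~\eqref{eq.prob} follows from Proposition~\ref{prop.spectral} and the definition of $B$. For the other claims, combine Propositions~\ref{prop.coeff} and \ref{prop.transfer}. Only the term $\|f\|_\HH^2/(nB)$ needs attention. If $B=n^3$, then $1/(nB)\le\tau^{2d}$. Otherwise $1/(nB)=C_0\ln n/(np)\le C\Lambda\tau/p$. This gives Eq.~\eqref{eq.main}. In both cases $1/(nB)\le\tau^d$, which gives Eq.~\eqref{eq.rough}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor.point}]
Let $R_f(x):=u(x)^T\F-f(x)$, so that $|\fl(x)-f(x)|\le|R_f(x)|+\|u(x)\|_2\|\epsilon\|_2$. The event $\G$ is invariant under a simultaneous rotation of $\X$ and $\V$. Hence $\E[\one_\G\|u(x)\|_2^2]$ does not depend on $x$, and equals $\Risk(0,1)\le C\Lambda$.

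Write $f=f'+f''$, where $f'$ contains the degrees $\ell\le1/\tau$. By Eq.~\eqref{eq.eigen}, $\|f''\|_\HH^2\le C\|g\|_2^2\tau^d$. Lemma~\ref{le.crude} with the nearest input, together with Eqs.~\eqref{eq.nn} and \eqref{eq.increment}, gives $\E[\one_\G R_{f''}(x)^2]\le C\|g\|_2^2\tau^{d+1}$.

Let $(Y_{\ell,j})$ be a real orthonormal basis of the spherical harmonics of degrees $\ell\le1/\tau$. It has at most $Cn$ elements, and $\sum_{\ell,j}\lambda_\ell\le K(x,x)=\frac12$. By the Cauchy--Schwarz inequality,
\[
R_{f'}(x)^2\le\|g\|_2^2\sum_{\ell,j}R_{\lambda_\ell Y_{\ell,j}}(x)^2 .
\]
This sum is unchanged by an orthogonal change of basis within each degree, so its expectation on $\G$ does not depend on $x$. Integrating over $x$ and applying Eq.~\eqref{eq.main} with density $Y_{\ell,j}$ bounds that expectation by
\[
C\sum_{\ell,j}\big(\tau^{2d}+\Lambda\lambda_\ell\tau/p\big)\le C\big(\tau^{d+1}+\Lambda\tau/p\big).
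\]
Since $\tau^{d+1}=n^{-1-2/(d-1)}$, Markov's inequality applied to $\one_\G R_f(x)^2$ and to $\one_\G\|u(x)\|_2^2$ finishes the proof.
\end{proof}

\section{Proof of Theorem~\ref{th.lower} (the matching lower bound)}\label{app.lower}

By Eq.~\eqref{eq.err}, $\Risk(f,\sigma)=\Risk(f,0)+\sigma^2\Risk(0,1)$. Constants with a subscript $f$ may depend on $f$ and $d$.

\textbf{Step 1: the noise.} Choose $\eta=\eta(d)>0$ with $\PP[r_j<\eta\tau]\le\frac18$. The event $\G\cap\{r_j\ge\eta\tau\}$ then has probability at least $\frac34$. On this event, integrate $u_j^2\ge\frac12-(u_j-1)^2$ over the cap of radius $\eta'\tau$ around $X_j$. Lemma~\ref{le.crude} and Eq.~\eqref{eq.increment} give
\[
\E\Big[\one_\G\int u_j^2\,d\mu\Big]\ge\mu(\text{cap of radius }\eta'\tau)\Big(\frac38-\frac{C\eta'}\eta\Big)\ge\frac cn
\]
for a small constant $\eta'$. Summing over $j$ gives $\Risk(0,1)\ge c$. From now on, $\sigma=0$.

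\textbf{Step 2: two reductions.} The quadratic form $\Risk(\cdot,0)$ is non-negative and rotation invariant, and it is continuous on $\HH$ by Eq.~\eqref{eq.rough}. Pairing with the constant function under this form is a rotation-invariant linear functional on $\HH$. Its Riesz representer is constant, so it vanishes on functions of mean zero. Subtracting the mean from $f$ therefore cannot increase $\Risk(f,0)$. We may thus assume that $\int g\,d\mu=0$ and $f\ne0$.

Next, let $N=n+1$ and $\Z=(z_0,\X)$. The event $\G(\Z)$ implies $\G(\X)$. The lower bound in Lemma~\ref{le.leave} and exchangeability give $\Risk(f,0)\ge cQ_N$. It remains to show that
\begin{equation}\label{eq.goal}
Q_N\ge c_f(\tau^{2d}+\tau/p).
\end{equation}
Below, all objects refer to $\Z$, and $\beta,\xi,\F_p$ are as in Appendix~\ref{app.coeff}.

\textbf{Step 3: the influence of one neuron.} Define
\[
w_i(v):=\Phi_v^T\K^{-1}\e_i\in\R^d,\qquad \mathbf M(v):=\E_\Z\Big[\one_\Sep\frac1N\sum_ir_i^2\,w_i(v)w_i(v)^T\Big].
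\]
We claim that
\begin{equation}\label{eq.influence}
\E_v\,b(v)^T\mathbf M(v)b(v)\ge c\tau\|f\|_\HH^2 .
\end{equation}
For every orthogonal matrix $O$ we have $\mathbf M(Ov)=O\mathbf M(v)O^T$. Hence $\mathbf M(v)=m_1vv^T+m_2(\I-vv^T)$ for numbers $m_1,m_2\ge0$. Let a superscript $\perp$ denote the component orthogonal to $v$. It suffices to bound $m_2$ and $\E_v\|b^\perp\|_2^2$ from below.

Let $z_l$ be the other input closest in angle to $z_i$, and put $s_i:=\theta(z_i,z_l)$ and $\delta(v):=\phi_v(z_i)-\phi_v(z_l)$. Then
\[
\E_v\,\delta^Tw_i=(\e_i-\e_l)^T\e_i=1,\qquad \E_v\|\delta\|_2^2\le2s_i,\qquad \E_v\|w_i\|_2^2=(\K^{-1})_{ii}\le C/r_i .
\]
Also $|v^T\delta(v)|\le s_i$, because $v^T\phi_v(x)=\max\{v^Tx,0\}$ is $1$-Lipschitz in $x$. Splitting $\delta^Tw_i$ into its parts orthogonal and parallel to $v$ gives
\[
1\le\big(2s_i\,\E_v\|w_i^\perp\|_2^2\big)^{1/2}+Cs_i/\sqrt{r_i}.
\]
For a small constant $\eta$, the event $\Sep\cap\{r_i\ge\eta\tau,\ s_i\le\tau/\eta\}$ has probability at least $\frac12$. On it, the last term is at most $C\sqrt\tau\le\frac12$, so $r_i^2\,\E_v\|w_i^\perp\|_2^2\ge c\tau$. Taking the trace of $\mathbf M(v)$ on the orthogonal complement of $v$, and averaging over $v$, gives $km_2\ge c\tau$.

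Now let $\Psi(v):=\int\max\{v^Tz,0\}g(z)\,d\mu(z)$. This function is Lipschitz, and its Euclidean gradient is $b(v)$ by dominated convergence. On the sphere, $v^Tb(v)=\Psi(v)$, and $b^\perp$ is the spherical gradient of $\Psi$. Since $g$ has mean zero, so does $\Psi$. The Poincar\'e inequality on $\sd$ gives $\E_v\|b^\perp\|_2^2\ge k\,\E_v\Psi^2$. Hence $\E_v\|b^\perp\|_2^2\ge\frac12\E_v\|b\|_2^2=\frac12\|f\|_\HH^2$, which proves Eq.~\eqref{eq.influence}.

\textbf{Step 4: the case where Term 2 dominates.} For a random vector $a$, define the seminorm $[a]$ by $[a]^2:=\E[\one_\G\frac1N\sum_ir_i^2a_i^2]$. We have $Q_N=[\alpha]^2$ and
\[
\alpha=\K_p^{-1}\F_p-\K^{-1}\xi-\omega,\qquad\omega:=(\K_p^{-1}-\K^{-1})\xi .
\]
Consequently,
\begin{equation}\label{eq.three}
Q_N\ge\tfrac12[\K^{-1}\xi]^2-2[\K_p^{-1}\F_p]^2-2[\omega]^2 .
\end{equation}
Eq.~\eqref{eq.pseudo} gives $[\K_p^{-1}\F_p]^2\le C\|g\|_2^2\tau^{2d}$. On $\G$ we have $\|\K^{1/2}\K_p^{-1}\K^{1/2}-\I\|_2\le2\kappa$, and thus $\omega^T\K\omega\le4\kappa^2\xi^T\K^{-1}\xi$. By Proposition~\ref{prop.local} and Eq.~\eqref{eq.xi},
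\begin{equation}\label{eq.omega}
[\omega]^2\le C\kappa^2\|f\|_\HH^2\,\tau/p .
\end{equation}
For the main term, note that $(\K^{-1}\xi)_i=\frac1p\sum_j(w_i(v_j)^Tb(v_j)-\beta_i)$ is an average of i.i.d.\ centered variables, given $\Z$. Its conditional second moment is $\frac1p(\E_v(w_i^Tb)^2-\beta_i^2)$. Moreover, $\frac1N\sum_ir_i^2\beta_i^2\le C\|f\|_\HH^2\tau/n$. For $n\ge n_0$, Eq.~\eqref{eq.influence} therefore gives
\begin{equation}\label{eq.first}
\E\Big[\one_\Sep\frac1N\sum_ir_i^2(\K^{-1}\xi)_i^2\Big]\ge c\|f\|_\HH^2\,\tau/p .
\end{equation}
Since $|\xi_i|\le2\|g\|_1$, the average inside this expectation is at most $\frac CN\xi^T\K^{-1}\xi\le CB\|g\|_1^2$ on $\Sep$. By Proposition~\ref{prop.spectral}, replacing $\Sep$ with $\G$ costs at most $C\|g\|_2^2\tau^{2d}$.

The constants in Eqs.~\eqref{eq.omega} and \eqref{eq.first} depend on neither $\kappa$ nor $f$. We can thus fix $\kappa=\kappa(d)$ so small that Eq.~\eqref{eq.three} yields
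\[
Q_N\ge c\|f\|_\HH^2\,\tau/p-C\|g\|_2^2\tau^{2d}.
\]
This proves Eq.~\eqref{eq.goal} when $\tau/p\ge A_f\tau^{2d}$, for a large enough constant $A_f$.

\textbf{Step 5: the case where Term 1 dominates.} Suppose that $\tau/p<A_f\tau^{2d}$. Then Eq.~\eqref{eq.alpha} gives $\E[\one_\G\|\alpha\|_\D^2]\le C_f\tau^d$. On $\G$,
\[
\|f\|_\HH\sum_i|\alpha_i|\ge\F^T\alpha\ge\tfrac12\F^T\K^{-1}\F=\tfrac12\big(\|f\|_\HH^2-\|f-\Pi f\|_\HH^2\big).
\]
By Lemma~\ref{le.quad} and $\PP[\G]\ge\frac78$, we have $\E[\one_\G\sum_i|\alpha_i|]\ge\frac14\|f\|_\HH$ for $n\ge n_f$. For $\eta\in(0,1)$, split this sum according to whether $r_i<\eta\tau$. The Cauchy--Schwarz inequality and Eq.~\eqref{eq.moments} give
\[
\frac14\|f\|_\HH\le\Big(C_f\tau^d\cdot\frac{CN\eta}\tau\Big)^{1/2}+\frac N{\eta\tau}\sqrt{Q_N}\le C_f\sqrt\eta+\frac{2\sqrt{Q_N}}{\eta\tau^d}.
\]
Choosing $\eta$ small in terms of $f$ and $d$ gives $Q_N\ge c_f\tau^{2d}$. This proves Eq.~\eqref{eq.goal} in the remaining case, and the theorem follows. \qed

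\end{document}
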